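\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\SC}{\mathrm{SC}}

\begin{document}

\title{Tight Tail Bounds and Improved Fairness for\\ Deterministic Weighted-Tournament Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic weighted-tournament rule, or C2 rule, chooses a winner from the pairwise vote shares alone.
We ask how well such a rule can control the whole distribution of voter costs, when costs are distances in an unknown metric and the number of candidates is arbitrary.
With full rankings, the optimal guarantees come from perfect matchings between voters.
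We show that pairwise vote shares suffice to find a winner that admits these matchings with congestion $4$, and that $4$ is optimal.
For every candidate $i$ and every radius $r$, the number of voters farther than $3r$ from this winner is at most $5$ times the number farther than $r$ from $i$.
Neither constant can be lowered, and we determine the entire tradeoff between them.
The same rule has distortion at most $1+2\cdot4^{1/p}$ for the $\ell_p$ norm, which tends to the optimal value $3$ as $p$ grows.
A second rule approximates all monotone symmetric norms simultaneously within $83/19<4.37$, improving the fairness ratio of $5$ achieved by Copeland.
Both rules run in polynomial time.
We do not improve the known bounds for the sum of costs.
\end{abstract}

\section{Introduction}

A winner with small total cost may still be a poor choice for many voters.
In the metric model of Anshelevich et al.~\cite{abeps}, the cost of a voter is her distance to the winner, and the voting rule sees only the rankings induced by the distances.
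Most work in this model concerns \emph{distortion}, the worst-case approximation ratio for the sum of costs.
Two other kinds of guarantees describe how the costs are distributed.
Percentile objectives~\cite{abeps} ask how many voters are left far from the winner.
The \emph{fairness ratio} of Goel et al.~\cite{gkm} asks for one approximation ratio that holds for the sum of the $k$ largest costs, for all $k$ at once.

For deterministic rules with full rankings, one combinatorial property gives guarantees of all three kinds.
Munagala and Wang~\cite{mw} defined a bipartite graph on the voters for each ordered pair of candidates.
They conjectured that some candidate has a perfect matching in its graph against every opponent.
Gkatzelis et al.~\cite{ghs} proved the conjecture, and obtained the optimal value $3$ for both distortion and the fairness ratio.

Much less is known about \emph{weighted-tournament rules}, or \emph{C2 rules}, which see only the share $w_{ab}$ of voters preferring $a$ to $b$ for each pair $a,b$.
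For the sum of costs, the upper bound for deterministic C2 rules has dropped from $5$~\cite{abeps} to $4.2361$~\cite{mw} and then to $3.9312$~\cite{crtw}.
Lin and Wang~\cite{lw} recently reached $1+2\sqrt2\approx3.8284$ by combining pairwise comparisons along paths, and proved a lower bound of $3.1828$.
These upper bounds concern only the sum.
To our knowledge, the best fairness ratio of a deterministic C2 rule has remained the value $5$ of Copeland~\cite{gkm}.
Munagala and Wang showed that their weighted uncovered set does not improve on it for any choice of weight~\cite[Theorem~3.12]{mw}.

The difficulty is that a bound on the tail of the cost distribution must protect arbitrarily small groups of voters.
Such groups have little effect on any pairwise vote share, so the rule has to use differences between vote shares at every scale.
We show that the paths of Lin and Wang can do this, and that they recover as much of the matching property as any deterministic C2 rule can.

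\subsection{Our Contributions}

We relax the matchings of Munagala and Wang by allowing each voter on one side to be used $\lambda$ times, and call $\lambda$ the \emph{congestion}.
Our main result is that \emph{the optimal congestion of a deterministic C2 rule is exactly $4$}.
It is achieved by the \emph{Path-Uncovered Set rule} (Section~\ref{sec:upper}).

This determines the optimal tail guarantee.
Let $N(c,r)$ be the number of voters at distance greater than $r$ from candidate $c$.
The winner $j$ of our rule satisfies
\[
    N(j,3r)\le 5\,N(i,r)\qquad\text{for every candidate $i$ and every $r\ge0$.}
\]
For example, if some candidate is within distance $r$ of $99\%$ of the voters, then the winner is within distance $3r$ of $95\%$ of them.
If $3$ is replaced by $\alpha$, the best factor attainable by a deterministic C2 rule is infinite for $\alpha<3$, exactly $5$ for $3\le\alpha<5$, and exactly $2$ for $\alpha\ge5$ (Theorem~\ref{thm:tradeoff}).
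The rule also has distortion at most $1+2\cdot4^{1/p}$ for every $\ell_p$ norm.

We then add a condition involving two intermediate candidates and obtain a rule with fairness ratio at most $83/19\approx4.369$ (Section~\ref{sec:fair}).
We do not prove this bound tight; our construction gives a lower bound of $4$.
For the sum of costs alone, the bound of Lin and Wang is better than ours.
Table~\ref{tab:summary} compares the three information models.
Our lower bounds for C2 rules are approached as the number of candidates grows.

\begin{table}[h]
\centering
\caption{Optimal guarantees of deterministic rules with arbitrarily many candidates. The middle row is proved here. The first row follows from \cite{gkm} and the example in Section~\ref{sec:framework}, and the last from \cite{ghs} and Lemma~\ref{lem:costs}.}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
information & congestion & tail factor at $\alpha=3$ & fairness ratio\\
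\midrule
pairwise majority winners & $\infty$ & $\infty$ & $5$\\
weighted tournament & $4$ & $5$ & in $[4,\,83/19]$\\
full rankings & $1$ & $2$ & $3$\\
\bottomrule
\end{tabular}
\end{table}

Our existence proofs use the triangle inequality that vote shares inherit from rankings.
Lin and Wang proposed exploiting restrictions of this kind, as their proof uses only $w_{ab}+w_{ba}=1$.
When a path is missing, the vote shares have a multiplicative gap at some level.
We show that along any sequence of such failures, the share of voters preferring the last candidate to the first is at most twice the largest level, however long the sequence is.
The lower bound reverses this argument and builds an election from a weighted binary tree (Section~\ref{sec:lower}).
No proof uses computer assistance.

\subsection{Additional Related Work}

The graphs $G_\lambda$ below are due to Lin and Wang~\cite{lw}, who used them to verify a partition condition of Charikar et al.~\cite{crtw}.
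Munagala and Wang~\cite{mw} had earlier derived perfect matchings from vote shares when the weighted tournament is cyclically symmetric.
Our existence proof in Section~\ref{sec:fair} extends their argument for the weighted uncovered set, which follows one fixed candidate around a cycle.
The integrals in that section, and the metrics in our lower bound, follow the biased-metric approach of \cite{cr,crww}.
The constant $4$ comes from the same quadratic inequality that governs doubling strategies for online algorithms~\cite{ck}.

Goel et al.~\cite{ghk} showed that the fairness ratio exceeds the distortion by at most $2$.
For deterministic rules this cannot give a bound below $5$.
Kizilkaya and Kempe~\cite{kk} gave a short proof of the matching theorem for full rankings.
For randomized C2 rules, the optimal distortion is $3$~\cite{gkm,crww}, and percentile objectives are studied in~\cite{percentile}.

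\section{Preliminaries}

There are a set $V$ of $n$ voters and a finite set $C$ of candidates.
A profile $\sigma$ gives each voter $v$ a strict ranking $\succ_v$ of $C$.
We write $a\succeq_v b$ if $a\succ_v b$ or $a=b$.
The \emph{weighted tournament} of $\sigma$ has entries $w_{ab}=|\{v:a\succ_v b\}|/n$.
In particular, our convention is $w_{aa}=0$.
All weighted tournaments in this paper are induced by profiles.
Since $a\succ_v c$ implies $a\succ_v b$ or $b\succ_v c$, we have
\begin{equation}
    w_{ac}\le w_{ab}+w_{bc}\qquad\text{for all }a,b,c\in C.
    \label{eq:triangle}
\end{equation}
A deterministic \emph{C2 rule} maps each weighted tournament to a candidate.

A pseudo-metric $d$ on $V\cup C$ is \emph{consistent} with $\sigma$ if $d(v,a)\le d(v,b)$ whenever $a\succ_v b$.
Let $N(c,r)=|\{v:d(v,c)>r\}|$, and let $\SC_k(c)$ be the sum of the $k$ largest values of $d(v,c)$.
The \emph{tail factor} of a rule at $\alpha>0$ is the smallest $\gamma\le\infty$ such that its winner $j$ satisfies
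\[
    N(j,\alpha r)\le\gamma N(i,r)
\]
for every profile, consistent metric, candidate $i$, and $r\ge0$; it is $\infty$ if no finite $\gamma$ works.
The \emph{fairness ratio} is defined in the same way by the inequalities $\SC_k(j)\le\gamma\,\SC_k(i)$ for $1\le k\le n$.
A fairness ratio of $\gamma$ implies a $\gamma$-approximation for every monotone symmetric norm of the cost vector~\cite[Theorem~1]{gkm}.

For distinct candidates $j,i$, the \emph{matching graph} $M_\sigma(j,i)$ of Munagala and Wang~\cite{mw} has a copy of $V$ on each side.
It joins $v$ on the left to $v'$ on the right if some candidate $k$ satisfies $j\succeq_v k$ and $k\succeq_{v'}i$.
A \emph{$\lambda$-matching} gives nonnegative weights to the edges so that each left vertex has total weight $1$ and each right vertex has total weight at most $\lambda$.
By the max-flow min-cut theorem, one exists if and only if every set $S$ of left vertices has at least $|S|/\lambda$ neighbors.
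The \emph{congestion} of a rule is the smallest $\lambda$ such that $M_\sigma(j,i)$ has a $\lambda$-matching for every profile $\sigma$, its winner $j$, and every $i\ne j$.

\section{Upper Bound for Deterministic C2 Rules}\label{sec:upper}

We first recall the graphs of Lin and Wang~\cite{lw}.
For $\lambda\ge1$ and distinct $j,i\in C$, the directed graph $G_\lambda(j,i)$ on $C$ has an arc $a\to b$ whenever
\[
    w_{bj}\le\lambda w_{ai}.
\]
To compare $j$ with $i$, their rule looks for a path from $j$ to a proxy for $i$, with $\lambda=\sqrt2$.
We require the path to reach $i$ itself, at the price of a larger $\lambda$.

\subsection{The Path-Uncovered Set Rule}

\begin{definition}
For distinct $i,j\in C$, we say that $i$ \emph{$\lambda$-covers} $j$ if $i$ is not reachable from $j$ in $G_\lambda(j,i)$.
A candidate is \emph{$\lambda$-path-uncovered} if no candidate $\lambda$-covers it.
\end{definition}

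\begin{mechanism}[Path-Uncovered Set Rule]\label{mech:path}
Select the first $4$-path-uncovered candidate in a fixed order.
\end{mechanism}

\begin{theorem}\label{thm:main}
Every weighted tournament induced by a profile has a $4$-path-uncovered candidate.
Mechanism~\ref{mech:path} is a polynomial-time deterministic C2 rule with congestion at most $4$.
For every consistent metric and every candidate $i$, its winner $j$ satisfies
\begin{align*}
    \sum_{v\in V}h\bigl(d(v,j)/3\bigr)&\le5\sum_{v\in V}h\bigl(d(v,i)\bigr)
    &&\text{for every nondecreasing }h:[0,\infty)\to[0,\infty),\\
    \|d(\cdot,j)\|_p&\le\bigl(1+2\cdot4^{1/p}\bigr)\,\|d(\cdot,i)\|_p
    &&\text{for every }1\le p<\infty.
\end{align*}
In particular, its tail factor at $\alpha=3$ is at most $5$.
\end{theorem}

Two lemmas lead from paths to costs.

\begin{lemma}\label{lem:matching}
If $i$ does not $\lambda$-cover $j$, then $M_\sigma(j,i)$ has a $\lambda$-matching for every profile $\sigma$ inducing the given weighted tournament.
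\end{lemma}

\begin{proof}
Take a nonempty set $S$ of left vertices and let $J=\{k: j\succeq_v k\text{ for some }v\in S\}$.
Then $j\in J$, and the neighbors of $S$ are the voters $v'$ with $k\succeq_{v'}i$ for some $k\in J$.
If $i\in J$, all $n$ voters are neighbors.
Otherwise, a path from $j$ to $i$ in $G_\lambda(j,i)$ has an arc $a\to b$ with $a\in J$ and $b\notin J$.
Every voter in $S$ prefers $b$ to $j$, so $|S|\le nw_{bj}\le\lambda nw_{ai}$.
The $nw_{ai}$ voters who prefer $a$ to $i$ are all neighbors of $S$.
\end{proof}

\begin{lemma}\label{lem:costs}
Suppose that $M_\sigma(j,i)$ has a $\lambda$-matching and $d$ is consistent with $\sigma$.
Put
\begin{equation}
    A_v=\bigl(d(v,j)-d(v,i)\bigr)^+,\qquad B_v=2d(v,i),
    \label{eq:AB}
\end{equation}
where $z^+=\max\{z,0\}$.
For every nondecreasing $h:[0,\infty)\to[0,\infty)$,
\[
    \sum_v h(A_v)\le\lambda\sum_v h(B_v)
    \qquad\text{and}\qquad
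    \sum_v h\bigl(d(v,j)/3\bigr)\le(1+\lambda)\sum_v h\bigl(d(v,i)\bigr).
\]
\end{lemma}

\begin{proof}
Let $(v,v')$ be an edge, with $j\succeq_v k$ and $k\succeq_{v'}i$.
Then
\[
    d(v,j)\le d(v,k)\le d(v,i)+d(i,v')+d(v',k)\le d(v,i)+2d(v',i).
\]
Hence $h(A_v)\le h(B_{v'})$.
Also $d(v,j)/3\le\max\{d(v,i),d(v',i)\}$, so $h(d(v,j)/3)\le h(d(v,i))+h(d(v',i))$.
Multiply each inequality by the weight of the edge and sum over all edges.
\end{proof}

\subsection{Covering Walks}

It remains to show that the covering relation has no cycle.
We start by extracting a gap from a missing path.

\begin{lemma}\label{lem:gap}
If $i$ $\lambda$-covers $j$, there is a number $p\ge0$, called the \emph{level} of the pair $(i,j)$, such that $w_{ij}>\lambda p$ and every candidate $b$ satisfies
\begin{equation}
    w_{bi}\le p\qquad\text{or}\qquad w_{bj}>\lambda p.
    \label{eq:gap}
\end{equation}
\end{lemma}

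\begin{proof}
Let $J$ be the set of candidates reachable from $j$ in $G_\lambda(j,i)$.
Choose $a\in J$ maximizing $w_{ai}$, and put $p=w_{ai}$.
If $b\in J$, then $w_{bi}\le p$.
If $b\notin J$, the arc $a\to b$ is absent, so $w_{bj}>\lambda p$.
The second case includes $b=i$.
\end{proof}

A \emph{$\lambda$-covering walk} is a sequence $z_0,\ldots,z_\ell$ in which each candidate $\lambda$-covers the next.
The following bound does not depend on the length of the walk.
We use it with $(\theta,\lambda)=(2,4)$ here and with $(\theta,\lambda)=(\frac43,\frac{16}3)$ in Section~\ref{sec:fair}.

\begin{lemma}\label{lem:walk}
Let $1<\theta\le2$ and $\lambda=\theta^2/(\theta-1)$.
If all consecutive pairs of a $\lambda$-covering walk $z_0,\ldots,z_\ell$ have level at most $p$, then $w_{z_\ell z_0}\le\theta p$.
Moreover, the $\lambda$-covering relation is acyclic.
\end{lemma}

\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial.
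Write $b=z_\ell$, and let $p_t$ be the level of $(z_{t-1},z_t)$.
Let $t\ge1$ be the smallest index with
\[
    w_{b,z_{t-1}}\le p_t.
\]
Such an index exists: since $w_{b,z_\ell}=0$, the alternative \eqref{eq:gap} gives $w_{b,z_{\ell-1}}\le p_\ell$.
If $t=1$, we are done.

Otherwise, choose $s\in\{1,\ldots,t-1\}$ with the largest level $p_s$.
The induction hypothesis, applied to the walks from $z_0$ and from $z_s$ to $z_{t-1}$, bounds both $w_{z_{t-1},z_0}$ and $w_{z_{t-1},z_s}$ by $\theta p_s$.
By \eqref{eq:triangle},
\begin{equation}
    w_{b,z_0}\le p_t+\theta p_s
    \qquad\text{and}\qquad
    w_{b,z_s}\le p_t+\theta p_s.
    \label{eq:two}
\end{equation}
The minimality of $t$ gives $w_{b,z_{s-1}}>p_s$, so $w_{b,z_s}>\lambda p_s$ by \eqref{eq:gap}.
The second inequality in \eqref{eq:two} now yields $(\lambda-\theta)p_s<p_t$.
As $\lambda-\theta=\theta/(\theta-1)$, this says $\theta p_s<(\theta-1)p_t$.
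The first inequality in \eqref{eq:two} then gives $w_{b,z_0}<\theta p_t\le\theta p$.

Finally, suppose that the relation has a cycle, and let $(i,j)$ be a pair on it with the largest level $p$.
The rest of the cycle is a covering walk from $j$ to $i$, so $w_{ij}\le\theta p\le\lambda p$.
This contradicts Lemma~\ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:walk} with $\theta=2$, the $4$-covering relation is acyclic, so some candidate is not $4$-covered.
One reachability test for each ordered pair finds all such candidates.
Lemma~\ref{lem:matching} gives congestion at most $4$.
The bound for general $h$ is the second inequality of Lemma~\ref{lem:costs}, and the choice $h(z)=\mathbf 1[z>r]$ gives the tail factor.
The first inequality of that lemma with $h(z)=z^p$ gives $\|A\|_p\le2\cdot4^{1/p}\|d(\cdot,i)\|_p$.
Since $d(v,j)\le d(v,i)+A_v$, Minkowski's inequality completes the proof.
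\end{proof}

\section{A Fairness Ratio Below 5}\label{sec:fair}

A $\lambda$-matching alone bounds the sum of costs only by a factor of $1+2\lambda$.
To handle large and small groups of voters together, we add a second condition.
Throughout this section, $\lambda=\frac{16}3$.

\begin{definition}
A pair $(a,c)$ of candidates \emph{supports $j$ against $i$} if
\[
    w_{aj}\le\tfrac35,\qquad w_{ca}\le\tfrac25,\qquad w_{ic}\le\tfrac3{20}.
\]
The candidates $a$ and $c$ may coincide with each other or with $i$ or $j$.
For $i\ne j$, the pair $(i,j)$ is \emph{bad} if $i$ $\lambda$-covers $j$ or no pair supports $j$ against $i$.
\end{definition}

\begin{mechanism}[Supported Path-Uncovered Set Rule]\label{mech:fair}
Select the first candidate $j$ in a fixed order such that no pair $(i,j)$ is bad.
\end{mechanism}

\begin{theorem}\label{thm:fair}
Mechanism~\ref{mech:fair} is well defined on every weighted tournament induced by a profile.
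It is a polynomial-time deterministic C2 rule with fairness ratio at most $83/19$.
\end{theorem}

\subsection{Excluding Bad Cycles}

\begin{lemma}\label{lem:bad}
There is no directed cycle of bad pairs.
\end{lemma}

\begin{proof}
Call a bad pair $(i,j)$ \emph{light} if $i$ $\lambda$-covers $j$ with level at most $\frac9{80}$, and \emph{heavy} otherwise.

We claim that if $(i,j)$ is heavy, then no pair supports $j$ against $i$.
It suffices to consider the case where $i$ $\lambda$-covers $j$ with level $p>\frac9{80}$.
Then $1\ge w_{ij}>\lambda p>\frac35$, and in particular $p<\frac3{16}$.
Suppose that $(a,c)$ supports $j$ against $i$.
Since $w_{aj}\le\frac35<w_{ij}$, we have $a\ne i$.
By \eqref{eq:triangle}, $w_{ia}\le\frac3{20}+\frac25$, so $w_{ai}\ge\frac9{20}>p$.
Now \eqref{eq:gap} gives $w_{aj}>\lambda p>\frac35$, a contradiction.

Suppose that $z_0,\ldots,z_\ell=z_0$ is a cycle of bad pairs.
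By Lemma~\ref{lem:walk} with $\theta=\frac43$, some pair on it is heavy.
Rotate the cycle so that $(z_{\ell-1},z_\ell)$ is heavy, and put $a=z_0$.
We show by induction along the cycle that every heavy pair $(i,j)$ on it satisfies $w_{aj}>\frac35$.

Let $c$ be the second candidate of the previous heavy pair, or let $c=a$ if $(i,j)$ is the first heavy pair.
In the former case $w_{ca}<\frac25$ by induction, and in the latter $w_{ca}=0$.
All pairs between $c$ and $i$ are light, so Lemma~\ref{lem:walk} gives $w_{ic}\le\frac43\cdot\frac9{80}=\frac3{20}$.
As $(a,c)$ does not support $j$ against $i$, we must have $w_{aj}>\frac35$.

For the last heavy pair we have $j=a$, which contradicts $w_{aa}=0$.
\end{proof}

\subsection{Comparing the Costs}

\begin{lemma}\label{lem:certificate}
Let $i\ne j$, suppose that $(i,j)$ is not bad, and let $d$ be a consistent metric.
Define $A_v,B_v$ by \eqref{eq:AB}, and put $\kappa=\frac{32}{19}$.
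For every $\tau\ge0$,
\begin{equation}
    \sum_v(A_v-\kappa\tau)^+\le\kappa\sum_v(B_v-\tau)^+.
    \label{eq:certificate}
\end{equation}
\end{lemma}

\begin{proof}
Write $x_k=d(i,k)$ for each candidate $k$.
We have $A_v\le x_j$, so the claim is trivial if $\tau\ge x_j$.
After scaling, assume that $x_j=1$ and $\tau<1$.
Let $f(t)$ and $g(t)$ be the fractions of voters with $A_v>t$ and $B_v>t$, respectively.
We must prove
\[
    \int_{\kappa\tau}^\infty f\le\kappa\int_\tau^\infty g.
\]
The function $f$ is nonincreasing and vanishes on $[1,\infty)$.
By Lemmas~\ref{lem:matching} and~\ref{lem:costs}, $f\le\frac{16}3g$ on $[0,\infty)$.

Let $(a,c)$ support $j$ against $i$, and define
\[
    X=\{v:j\succeq_v a\},\qquad Y=\{v:a\succeq_v c\},\qquad Z=\{v:c\succeq_v i\}.
\]
The sets $X$, $Y$, $Z$, and $Y\cap Z$ contain fractions at least $\frac25$, $\frac35$, $\frac{17}{20}$, and $\frac9{20}$ of the voters.

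Put $\hat x_k=\min\{\max\{x_k,\tau\},1\}$, and set
\[
    s=\hat x_a,\qquad u=\min\{\hat x_c,s\},\qquad M=\max\{s,1-u\}.
\]
Thus $\tau\le u\le s\le M\le1$.
We split $M-\tau$ into four nonnegative parts:
\[
    \ell_1=u-\tau,\qquad \ell_2=(s-u-\tau)^+,\qquad \ell_3=\min\{\tau,s-u\},\qquad \ell_4=M-s.
\]
The first three sum to $s-\tau$.

\medskip\noindent\emph{The integral of $g$ below $M$.}
If $k\succeq_v k'$, then $x_k\le d(v,i)+d(v,k')\le B_v+x_{k'}$.
Write $B'_v=\max\{B_v,\tau\}$.
It follows that $k\succeq_v k'$ implies $B'_v\ge\hat x_k-\hat x_{k'}$, and that $k\succeq_v i$ implies $B'_v\ge\hat x_k$.
Using the transitivity of each ranking, we obtain the following bounds.
\[
\begin{array}{c|cccccc}
v\text{ lies in} & Z & Y & Y\cap Z & X & X\cap Y & X\cap Y\cap Z\\ \hline
B'_v\text{ is at least} & u & s-u & s & 1-s & 1-u & 1
\end{array}
\]
We claim that every voter satisfies
\begin{equation}
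    \min\{B'_v,M\}\ge\tau+\ell_1\mathbf 1_Z(v)+\ell_2\mathbf 1_Y(v)+\ell_3\mathbf 1_{Y\cap Z}(v)+\ell_4\mathbf 1_X(v).
    \label{eq:pointwise}
\end{equation}
The right side is at most $M$, so we only need to compare it with $B'_v$.
Consider the four cases where $v$ lies in neither $Y$ nor $Z$, only in $Z$, only in $Y$, or in both.
If $v\notin X$ or $\ell_4=0$, the right side equals $\tau$, $u$, $\max\{\tau,s-u\}$, or $s$, respectively.
If $v\in X$ and $\ell_4=1-u-s>0$, it is at most $1-s$, $1-s$, $1-u$, or $1$, respectively.
The table and $B'_v\ge\tau$ give \eqref{eq:pointwise} in each case.

The average of $\min\{B'_v,M\}-\tau$ over the voters is $\int_\tau^M g$.
Therefore,
\begin{equation}
    \kappa\int_\tau^M g
    \ge\frac{32}{19}\Bigl(\frac{17}{20}\ell_1+\frac35\ell_2+\frac9{20}\ell_3+\frac25\ell_4\Bigr)
    =\frac{136\ell_1+96\ell_2+72\ell_3+64\ell_4}{95}.
    \label{eq:below}
\end{equation}

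\medskip\noindent\emph{The integral of $g$ above $M$.}
Let $M'=M+\frac{13}{19}(1-M)$, so that $[M',1]$ is the last $\frac6{19}$ of the interval $[M,1]$.
Since $g\ge\frac3{16}f$ and $f$ is nonincreasing,
\begin{equation}
    \kappa\int_M^\infty g\ge\frac6{19}\int_M^1f\ge\int_{M'}^\infty f.
    \label{eq:above}
\end{equation}
If $M'\le\kappa\tau$, this proves the lemma.

\medskip\noindent\emph{The rest of the integral of $f$.}
Suppose that $M'>\kappa\tau$.
A voter in $X$ has $d(v,j)\le d(v,a)\le d(v,i)+x_a$, and hence $A_v\le\min\{x_a,1\}\le s$.
Thus $f(t)\le\frac35$ for $t\ge s$.
From $1-M\le u$ and $\ell_3\le\tau$, we get
\begin{align*}
    M'-\kappa\tau&\le(M-\tau)+\tfrac{13}{19}(u-\tau)=\tfrac{32}{19}\ell_1+\ell_2+\ell_3+\ell_4,\\
    s-\kappa\tau&=\ell_1+\ell_2+\ell_3-\tfrac{13}{19}\tau\le\ell_1+\ell_2+\tfrac6{19}\ell_3.
\end{align*}
Consequently,
\[
    \int_{\kappa\tau}^{M'}f\le\frac35(M'-\kappa\tau)+\frac25(s-\kappa\tau)^+
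    \le\frac{134\ell_1+95\ell_2+69\ell_3+57\ell_4}{95}.
\]
This is at most the right side of \eqref{eq:below}.
Adding \eqref{eq:above} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
By Lemma~\ref{lem:bad}, there is a candidate $j$ such that no pair $(i,j)$ is bad.
Testing a pair requires one graph search and a scan over the pairs $(a,c)$, so the rule runs in polynomial time.

Fix a consistent metric, a candidate $i\ne j$, and a set $S$ of $k\ge1$ voters.
Let $\tau$ be the $k$th largest value of $B_v$.
By Lemma~\ref{lem:certificate},
\[
    \sum_{v\in S}A_v\le k\kappa\tau+\sum_v(A_v-\kappa\tau)^+
    \le\kappa\Bigl(k\tau+\sum_v(B_v-\tau)^+\Bigr)=2\kappa\,\SC_k(i).
\]
Hence $\sum_{v\in S}d(v,j)\le(1+2\kappa)\SC_k(i)=\frac{83}{19}\SC_k(i)$.
Maximizing over $S$ proves the theorem.
\end{proof}

\section{Lower Bound}\label{sec:lower}

This section shows that the congestion and the tail factor in Theorem~\ref{thm:main} are optimal.

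\begin{theorem}\label{thm:lower}
For every $\lambda\in[1,4)$, there is a number $m$ such that every deterministic C2 rule on $m$ candidates has congestion at least $\lambda$, tail factor at least $1+\lambda$ at every $\alpha<5$, and fairness ratio at least $5\lambda/(1+\lambda)$.
\end{theorem}

\subsection{Lower-Bound Framework}\label{sec:framework}

Given a profile, candidates $i,j$, and a set $J\subseteq C$ with $j\in J$ and $i\notin J$, define
\begin{align*}
    U&=\{v: k\succ_v i\text{ for some }k\in J\},\\
    S&=\{v\notin U: k\succ_v j\text{ for every }k\notin J\}.
\end{align*}
We say that $j$ is \emph{$\lambda$-blocked} in the profile if, for some such $i$ and $J$, the set $S$ is nonempty and $|S|\ge\lambda|U|$.

\begin{lemma}\label{lem:blocked}
If a rule selects a $\lambda$-blocked candidate on some profile, then all three lower bounds in Theorem~\ref{thm:lower} hold for that rule.
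\end{lemma}

\begin{proof}
For $v\in S$, every candidate $k$ with $j\succeq_v k$ lies in $J$.
All neighbors of $S$ in $M_\sigma(j,i)$ therefore lie in $U$, so the congestion is at least $\lambda$.

Fix $R\ge2$.
For $v\in U$, set $d(v,k)=R$ for every candidate $k$.
For $v\notin U$, set
\[
    d(v,k)=\begin{cases}
    1&\text{if }k\succeq_v i,\\
    5&\text{if $k$ and all candidates that $v$ ranks below $k$ lie in $J$},\\
    3&\text{otherwise.}
    \end{cases}
\]
The first two cases are disjoint because $i\notin J$, and the distances are nondecreasing along each ranking.
They extend to a pseudo-metric by shortest paths provided that
\[
    d(v,k)\le d(v,k')+d(v',k')+d(v',k)
\]
for all voters $v,v'$ and candidates $k,k'$ (see also \cite[Lemma~1]{gkm}).
This is clear if $v\in U$ or $d(v,k)\le3$.
Otherwise $d(v,k)=5$ and $k\in J$.
If $v'\in U$, the right side is at least $1+2R\ge5$.
If $v'\notin U$, then $i\succ_{v'}k$, so $d(v',k)\ge3$ and the right side is again at least $5$.

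Every voter outside $U$ is at distance $1$ from $i$, and every voter in $S$ is at distance $5$ from $j$.
With $R=5$, we get $N(i,1)=|U|$ and $N(j,\alpha)\ge|S|+|U|$ for all $\alpha<5$.
With $R=2$, we get $\SC_{|S|}(j)=5|S|$ and $\SC_{|S|}(i)\le|S|+|U|$.
The two remaining bounds follow.
\end{proof}

For example, take $q$ voters with ranking $k\succ i\succ j$, another $q$ with $i\succ j\succ k$, and one with $j\succ k\succ i$.
The majority relation is a $3$-cycle, and $j$ is $q$-blocked with $J=\{j\}$.
By rotating the names, this applies to any winner on the cycle.
A rule that sees only the majority relation thus has infinite congestion, infinite tail factor at every $\alpha<5$, and fairness ratio at least $5$.

For C2 rules, we need one weighted tournament on which every candidate is $\lambda$-blocked in some profile inducing it.

\subsection{A Weighted Binary Tree}

Fix a rational $\lambda\in[1,4)$.
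We define ordered binary trees $\mathcal T_0,\mathcal T_1,\ldots$ with positive rational weights on their internal nodes.
The \emph{spine} of a tree consists of the internal nodes on the path from its root to its leftmost leaf.
Let $s_h$ be the total weight of the spine of $\mathcal T_h$.

The tree $\mathcal T_0$ is a single leaf, so $s_0=0$.
The root of $\mathcal T_{h+1}$ has weight $(1+s_h)/\lambda$.
Its right subtree is $\mathcal T_h$, and its left subtree is $\mathcal T_h$ with all weights multiplied by $(1+s_h)/\lambda$.
Thus
\[
    s_{h+1}=\frac{(1+s_h)^2}{\lambda}\ge\frac4\lambda\,s_h.
\]
Since $s_1>0$ and $\lambda<4$, we may fix $h$ with $s_h\ge9$.

Add to $\mathcal T_h$ a node $e_0$ of weight $1$, whose only child is the root, regarded as a left child.
From now on, \emph{node} means $e_0$ or an internal node.
Write $p(e)$ for the weight of node $e$, and $L(e)$ and $R(e)$ for the sets of leaves in its left and right subtrees.
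For $e\ne e_0$, let $s(e)$ be the weight of the spine of its right subtree, and let $e^+$ be the lowest ancestor that has $e$ in its left subtree.
The path from the left child of $e^+$ to $e$ moves only to the right, so $R(e)$ is a final segment of $L(e^+)$.

\begin{lemma}\label{lem:tree}
Every node $e\ne e_0$ satisfies $s(e)+p(e^+)=\lambda p(e)$.
\end{lemma}

\begin{proof}
We use induction on the height.
At the root of $\mathcal T_{h+1}$, both sides equal $s_h+1$.
In its right subtree, all three quantities are the same as in $\mathcal T_h$.
In its left subtree, the root takes the place of $e_0$, and all three are multiplied by $(1+s_h)/\lambda$.
\end{proof}

\subsection{The Ranking Distributions}

Let $P$ be the total weight of the nodes, including $e_0$.
Choose an integer $q\ge2P$, and put $\mu=P/q\le\frac12$.
The candidates form $q$ groups indexed by $\mathbb Z_q$.
Each group is a copy of the leaves of $\mathcal T_h$, ordered from left to right.
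We generate a random ranking in three steps.
\begin{enumerate}
    \item Choose a uniformly random starting group. The \emph{base order} lists the groups cyclically from it.
    \item Independently of the starting group, give each group a \emph{state}. The state is node $e$ with probability $p(e)/q$, and is empty with probability $1-\mu$. The states of different groups may be dependent. In a group with state $e$, the candidates in $L(e)$ are \emph{demoted}.
    \item List the candidates that are not demoted, taking the groups in the base order. Then list the demoted candidates, taking the groups in the \emph{reverse} of the base order. In both parts, candidates of the same group appear from left to right.
\end{enumerate}
The reversal in the last step hides the dependence between the states.

\begin{lemma}\label{lem:common}
The resulting weighted tournament does not depend on the joint distribution of the states.
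\end{lemma}

\begin{proof}
The order of two candidates in the same group is determined by the state of that group.
Suppose that $a$ and $b$ belong to different groups, and condition on a base order in which the group of $a$ comes first.
If $a$ is not demoted, it is ranked above $b$.
If $a$ is demoted, it is ranked below $b$, whether or not $b$ is demoted.
In every case, the comparison depends on the state of only one group.
\end{proof}

For each group $t$, define a distribution $\mathcal D_t$ by coupling the states as follows.
First draw the state of group $t$.
If it is nonempty, make all other states empty.
If it is empty, give each other group, independently, state $e$ with probability $p(e)/(q(1-\mu))$.
These probabilities sum to $\mu/(1-\mu)\le1$, and the remaining probability goes to the empty state.
Every group then has the marginal distribution required in the second step.

All probabilities are rational.
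By choosing a common denominator, we may view $\mathcal D_0,\ldots,\mathcal D_{q-1}$ as profiles with the same number $n$ of voters.

\begin{lemma}\label{lem:all-blocked}
Every candidate $j$ in group $t$ is $\lambda$-blocked in $\mathcal D_t$.
\end{lemma}

\begin{proof}
In $\mathcal D_t$, whenever group $t$ has a nonempty state $e$, the ranking ends with the candidates $L(e)$ of group $t$, from left to right.

Suppose first that $j$ is not the leftmost leaf of its group.
Then $j$ is the leftmost leaf of $R(e)$ for some node $e\ne e_0$.
Within group $t$, let $J=R(e)$ and let $i$ be the rightmost leaf of $L(e)$.
A member of $J$ is ranked above $i$ exactly when $i$ is demoted and that member is not.
Apart from $e$, the only states that demote $i$ are ancestors with $e$ in their left subtree, and these demote all of $J$.
Hence $U$ is the event that group $t$ has state $e$, and $|U|/n=p(e)/q$.

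If the state of group $t$ lies on the spine of the right subtree of $e$, the demoted set contains $j$ and lies inside $J$.
If the state is $e^+$, the ranking ends with $J$.
In both cases the voter belongs to $S$.
By Lemma~\ref{lem:tree},
\[
    \frac{|S|}n\ge\frac{s(e)+p(e^+)}q=\lambda\frac{|U|}n>0.
\]

Suppose next that $j$ is the leftmost leaf of group $t$.
Let $J$ be the whole group, and let $i$ be the rightmost leaf of group $t-1$.
Unless $t$ is the starting group, group $t-1$ precedes group $t$ in the base order.
A voter can therefore belong to $U$ only if $t$ is the starting group or $i$ is demoted.
Only the state $e_0$ demotes $i$, so $|U|/n\le2/q$.
If the state of group $t$ is $e_0$ or lies on the spine of $\mathcal T_h$, all candidates outside $J$ are ranked above $j$.
This has probability $(1+s_h)/q\ge10/q$.
Removing the voters in $U$ leaves $|S|/n\ge8/q\ge\lambda|U|/n$.
\end{proof}

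\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By increasing $\lambda$, we may assume that it is rational.
Use the construction above, with $m=q2^h$.
By Lemma~\ref{lem:common}, the profiles $\mathcal D_t$ all induce the same weighted tournament, so a deterministic C2 rule returns the same candidate $j$ on all of them.
If $j$ lies in group $t$, it is $\lambda$-blocked in $\mathcal D_t$ by Lemma~\ref{lem:all-blocked}.
Lemma~\ref{lem:blocked} gives the three bounds.
\end{proof}

We can now describe the complete tradeoff for the tail of the cost distribution.

\begin{theorem}\label{thm:tradeoff}
Among deterministic C2 rules defined for all numbers of candidates, the optimal congestion is $4$, and the optimal tail factor at $\alpha$ is
\[
    \begin{cases}
    \infty&\text{if }\alpha<3,\\
    5&\text{if }3\le\alpha<5,\\
    2&\text{if }\alpha\ge5.
    \end{cases}
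\]
\end{theorem}

\begin{proof}
The congestion and the middle range follow from Theorems~\ref{thm:main} and~\ref{thm:lower}.
The other ranges follow from standard arguments~\cite{abeps}, which we include for completeness.

Take two candidates and two voters with opposite rankings, and let $j$ be the winner.
On the line, place the other candidate $i$ at $0$, place $j$ at $2$, and place the voter who prefers $j$ at $1$.
If the other voter is at $-1$, then $N(i,1)=0$ and $N(j,\alpha)\ge1$ for $\alpha<3$.
If she is at $0$, then $N(i,0)=1$ and $N(j,0)=2$.
This proves both remaining lower bounds.

For $\alpha\ge5$, orient the tied pairs arbitrarily and let $j$ be a Copeland winner.
Then $j$ reaches every candidate in at most two steps.
Thus, for every $i$, there is a candidate $k$ such that $j\succeq_v k$ for at least half of the voters and $k\succeq_v i$ for at least half of them.
If $N(i,r)\ge n/2$, then $N(j,\alpha r)\le2N(i,r)$ trivially.
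Otherwise, each of these two sets contains a voter within distance $r$ of $i$.
These voters give $d(i,k)\le2r$ and $d(i,j)\le2r+d(i,k)\le4r$.
Hence $N(j,5r)\le N(i,r)$.
\end{proof}

In the first two-voter instance, the cost vectors of $j$ and $i$ are $(1,3)$ and $(1,1)$.
The ratio of their $\ell_p$ norms tends to $3$, so the limit of the $\ell_p$ bound in Theorem~\ref{thm:main} is optimal even among deterministic rules with full rankings.

\section{Conclusion}

We determined exactly how much of the matching property behind optimal metric voting survives when rankings are replaced by pairwise vote shares.
The optimal congestion rises from $1$ to $4$, and the optimal tail factor at three times the radius rises from $2$ to $5$.
The same method gives a deterministic C2 rule with fairness ratio below $4.37$.

The optimal fairness ratio of deterministic C2 rules remains open between $4$ and $83/19$, and their optimal distortion for the sum of costs remains open as well.
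It would also be useful to know whether one rule can combine congestion $4$ with the distortion $1+2\sqrt2$ of Lin and Wang~\cite{lw}.
Finally, our lower bound uses many candidates, and better tail factors may be possible in elections of moderate size.

\begin{thebibliography}{99}

\bibitem{abeps}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
\emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem{cr}
M.~Charikar and P.~Ramakrishnan.
Metric distortion bounds for randomized social choice.
In \emph{SODA}, 2022.

\bibitem{crtw}
M.~Charikar, P.~Ramakrishnan, Z.~Tan, and K.~Wang.
Metric distortion for tournament voting and beyond.
In \emph{EC}, 2025. arXiv:2505.13630.

\bibitem{crww}
M.~Charikar, P.~Ramakrishnan, K.~Wang, and H.~Wu.
Breaking the metric voting distortion barrier.
\emph{Journal of the ACM}, 71(6), 2024.

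\bibitem{ck}
M.~Chrobak and C.~Kenyon-Mathieu.
Competitiveness via doubling.
\emph{SIGACT News}, 37(4), 2006.

\bibitem{ghs}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In \emph{FOCS}, 2020. arXiv:2004.07447.

\bibitem{ghk}
A.~Goel, R.~Hulett, and A.~K. Krishnaswamy.
Relating metric distortion and fairness of social choice rules.
In \emph{NetEcon}, 2018.

\bibitem{gkm}
A.~Goel, A.~K. Krishnaswamy, and K.~Munagala.
Metric distortion of social choice rules: Lower bounds and fairness properties.
In \emph{EC}, 2017. Numbering follows arXiv:1612.02912.

\bibitem{kk}
F.~E. Kizilkaya and D.~Kempe.
Plurality veto: A simple voting rule achieving optimal metric distortion.
In \emph{IJCAI}, 2022.

\bibitem{lw}
J.~Lin and C.~Wang.
Improved metric distortion bounds for deterministic weighted-tournament voting rules.
arXiv:2608.15247, 2026.

\bibitem{mw}
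K.~Munagala and K.~Wang.
Improved metric distortion for deterministic social choice rules.
In \emph{EC}, 2019. arXiv:1905.01401.

\bibitem{percentile}
The percentile distortion of asymmetric maximal lotteries and the surprising equivalence to the Caccetta--H\"aggkvist conjecture.
arXiv:2612.20914, 2026.

\end{thebibliography}

\end{document}
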